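# A Short Proof of Asymptotic Normality for Random-Directions Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random-directions stochastic approximation (RDSA) minimizes a loss function using two noisy measurements per iteration. Chin (1997) obtained its asymptotic error distribution by appealing to Fabian's theorem. This paper gives a short, self-contained proof. A single recursive inequality, for a distance between the scaled error and its normal limit, replaces the separate estimates of earlier proofs. The result holds under Chin's conditions together with those implicit in his argument: a bounded continuous third derivative, directions independent of the past (with convergent fourth moments when there is a bias), conditional moment and uniform integrability conditions on the noise, and a lower bound on the Hessian at the minimum. The asymptotic bias is given in its corrected form.**

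***Index Terms*—Asymptotic normality, contraction, gradient approximation, Lindeberg replacement, stochastic approximation.**

## I. Introduction

In many optimization problems the loss $L:R^p\to R$ can be measured with noise, while its gradient $g$ cannot be measured at all. Stochastic approximation (SA) of the Kiefer–Wolfowitz type [9] searches for a minimizer $\theta^*$ by forming differences of such measurements. RDSA takes one difference per iteration, along a random direction $d_k$:

$$\theta_{k+1}=\theta_k-a_k\hat g_k,\qquad \hat g_k=\frac{d_k\,(y_k^{(+)}-y_k^{(-)})}{2c_k},\qquad y_k^{(\pm)}=L(\theta_k\pm c_kd_k)+\epsilon_k^{(\pm)}. \tag{1.1}$$

Chin's comparison of RDSA with other SA algorithms rests on the asymptotic normality of $\theta_k$ [4, Proposition 1]. His proof follows Spall's treatment of simultaneous-perturbation SA [16], and a fuller version appears in [2]. These arguments take almost sure convergence from the theory of Kushner and Clark [11] and normality from Fabian's theorem [6].

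The usual proofs of normality introduce an auxiliary linear recursion. They prove a central limit theorem for it, bound its moments, and then show that the true iterates stay close to it. This is the pattern of Fabian's method, which is written out in [14]. It is also the pattern of the proof by martingale arrays in [7] and of the recent quantitative results in [8] and [10].

The purpose of this paper is to replace those stages by one. Let $\rho_k$ be the distance from the scaled error to its normal limit, measured by test functions whose first three derivatives are bounded by 1. After a routine truncation, one step of the algorithm gives

$$\rho_{k+1}\le(1-\lambda h_k)\rho_k+o(h_k)(1+\rho_k),\qquad h_k=k^{-\alpha}, \tag{1.2}$$

where $\lambda>0$ and $\alpha$ is the decay exponent of $a_k$. This forces $\rho_k\to0$. The main point is that $\rho_k$ controls the first moment of the scaled error. The nonlinear remainder is therefore absorbed by the contraction, and no prior rate of convergence is needed.

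The tools are classical. Replacing noise by normal noise inside a smooth test function is due to Lindeberg [12]; see [15] for a recent use in SA. Contraction in smooth metrics comes from [17] and [13], and a one-step comparison with the limit law is used for Wasserstein distance in [3]. The truncation is as in [6] and [14]. The contribution here is their combination in (1.2).

Section II contains the conditions and the whole proof, including almost sure convergence. Beyond calculus and elementary facts about integration and weak convergence, it uses only Egorov's theorem and the convergence of $L^2$-bounded martingales. Section III compares the statement and proof with earlier ones, and Section IV concludes.

## II. Convergence Conditions and Distribution of the Estimation Error

### A. Conditions

Let $a_k=a/k^\alpha$ and $c_k=c/k^\gamma$ for $k\ge1$, where $a,c>0$, $0<\alpha\le1$, $\gamma\ge\alpha/6$, and $\beta=\alpha-2\gamma>0$. Put $\beta_+=\beta$ if $\alpha=1$, and $\beta_+=0$ otherwise. Let $\mathcal F_k$ be the history before iteration $k$, and write $E_k=E(\,\cdot\mid\mathcal F_k)$. The Hessian of $L$ is $H$. Vector norms are Euclidean, and matrices and multilinear forms carry the operator norm.

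The conditions listed in [4] are the following.

**C1:** $\sum_k(a_k/c_k)^2<\infty$. (The rest of C1 in [4] is automatic for these gains.)

**C2:** The sequence $\theta_k$ is bounded a.s.

**C3:** The point $\theta^*$ is an asymptotically stable equilibrium of $\dot x=-g(x)$.

**C4:** Some compact subset $S$ of its domain of attraction is a.s. visited by $\theta_k$ infinitely often.

**C6′:** $Ed_kd_k^\top=I$, and for some $\delta>0$ the moments $E|\epsilon_k^{(\pm)}|^{2+\delta}$, $E\|d_kL(\theta_k\pm c_kd_k)\|^{2+\delta}$, and $E\|d_k\|^{4+\delta}$ are bounded in $k$.

The argument in [4] also relies on conditions that are given there informally or left implicit. They are made explicit here and discussed in Section III-A.

**B1:** $L$ has a bounded continuous third derivative $L^{(3)}$.

**B2:** $d_k$ is independent of $\mathcal F_k$. If $\gamma=\alpha/6$, the fourth moments of $d_k$, including the mixed ones, converge.

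**B3:** The noise $\xi_k=d_k(\epsilon_k^{(+)}-\epsilon_k^{(-)})$ satisfies $E_k\xi_k=0$ and $E_k\xi_k\xi_k^\top\to\sigma^2I$ in probability, and $\{\|\xi_k\|^2\}$ is uniformly integrable.

**B4:** $A=aH(\theta^*)-\frac12\beta_+I$ is positive definite.

In the proofs, the origin is placed at $\theta^*$. Define

$$G_k=d_k[L(\theta_k+c_kd_k)-L(\theta_k-c_kd_k)],\qquad e_k=\xi_k+G_k-E_kG_k .$$

Taylor's formula gives

$$L(\theta+v)-L(\theta-v)=2g(\theta)^\top v+\tfrac12\int_{-1}^1(1-|u|)^2L^{(3)}(\theta+uv)[v,v,v]\,du .$$

Take $v=c_kd_k$ and use B2 and $Ed_kd_k^\top=I$. Then

$$\hat g_k=g(\theta_k)+c_k^2b_k(\theta_k)+\frac{e_k}{2c_k}, \tag{2.1}$$

where, for nonrandom $\theta$,

$$b_k(\theta)=\tfrac14\int_{-1}^1(1-|u|)^2E\big\{d_k\,L^{(3)}(\theta+uc_kd_k)[d_k,d_k,d_k]\big\}\,du. \tag{2.2}$$

By C6′, B1, and B3, the functions $b_k$ are uniformly bounded, $E_ke_k=0$, and $\sup_kE\|e_k\|^2<\infty$.

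### B. Almost Sure Convergence

The first lemma is a form of Chung's lemma [5]. The second is the usual differential-equation argument [11], [1], included so that no convergence theorem has to be quoted.

*Lemma 1:* Let $\lambda>0$, $0<h_k\to0$, and $\sum h_k=\infty$. If real numbers $u_k\ge0$ satisfy $u_{k+1}\le(1-\lambda h_k)u_k+o(h_k)$, then $u_k\to0$.

*Proof:* Fix $\zeta>0$. For large $k$ the last term is at most $\lambda\zeta h_k$, so $(u_{k+1}-\zeta)^+\le(1-\lambda h_k)(u_k-\zeta)^+$. The product of the factors $1-\lambda h_k$ tends to zero. Hence $\limsup u_k\le\zeta$. □

*Lemma 2:* Under the conditions of Section II-A, $\theta_k\to\theta^*$ a.s.

*Proof:* By C1, the series $\sum a_ke_k/(2c_k)$ is an $L^2$-bounded martingale. Fix a sample point at which it converges and C2 and C4 hold. Put $z_k=\theta_k-\sum_{j\ge k}a_je_j/(2c_j)$. Then $z_k$ is bounded, $z_k-\theta_k\to0$, and (2.1) gives

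$$z_{k+1}=z_k-a_kg(z_k)+o(a_k). \tag{2.3}$$

By B4, there are $\kappa,R>0$ with $H\succeq\kappa I$ on the ball $\|z\|\le R$. Since $g(z)=\int_0^1H(uz)z\,du$, for large $k$ the inequality $\|z_k\|\le R$ implies

$$\|z_{k+1}\|\le(1-\kappa a_k)\|z_k\|+o(a_k)\le R .$$

By Lemma 1, it is enough to show that $z_k$ lies in this ball at arbitrarily late times.

By C4, a subsequence $z_m$ converges to some $x_0\in S$. Let $x(t)$ solve $\dot x=-g(x)$ from $x_0$, and choose $t^*>0$ with $\|x(t)\|\le R/2$ for $t\ge t^*$. Let $K>0$ be a Lipschitz constant for $g$ on a ball containing this trajectory and all the $z_k$. For $k\ge m$, put $t_k=a_m+\dots+a_{k-1}$ and $w_k=\|z_k-x(t_k)\|$.

The points $x(t_k)$ satisfy (2.3) with error $O(a_k^2)$, uniformly in $m$. So there are numbers $\eta_m\to0$ such that $w_{k+1}\le(1+Ka_k)w_k+Ka_k\eta_m$ for all $k\ge m$. Hence

$$w_k+\eta_m\le e^{Kt_k}(w_m+\eta_m).$$

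At the first $k$ with $t_k\ge t^*$, we have $t_k\le t^*+a$. For large $m$ in the subsequence, this gives $w_k\le R/2$, and so $\|z_k\|\le R$. □

### C. Contraction Toward the Normal Law

*Lemma 3:* Let $A$ be symmetric positive definite, and let $h_k$ be constants as in Lemma 1. Suppose that

$$X_{k+1}=(I-h_kA)X_k+\sqrt{h_k}\,V_k+h_k(1+\|X_k\|)\,r_k, \tag{2.4}$$

where $X_1$ is $\mathcal F_1$-measurable and $V_k,r_k$ are $\mathcal F_{k+1}$-measurable. Assume that $r_k\to0$ a.s., that $E_kV_k=0$, that $E_kV_kV_k^\top\to s^2I$ in probability for a constant $s$, and that $\{\|V_k\|^2\}$ is uniformly integrable. Then $X_k$ converges in distribution to $Z\sim N(0,s^2(2A)^{-1})$.

*Proof:* Fix $\zeta>0$. By Egorov's theorem, there are finite constants $\eta_0,\eta_1,\ldots$ tending to zero such that, with probability at least $1-\zeta$,

$$\|X_1\|\le\eta_0\quad\text{and}\quad\|r_k\|\le\eta_k\ \text{ for all }k. \tag{2.5}$$

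Replace $X_1$ and each $r_k$ by zero wherever it exceeds its bound, and run (2.4) again with the same $V_k$. The new sequence satisfies the hypotheses and equals the old one with probability at least $1-\zeta$. As $\zeta$ is arbitrary, we may assume that (2.5) always holds. In particular, each $X_k$ is integrable.

Let $\mathcal C$ be the class of $C^3$ functions $f:R^p\to R$ with $\|f'\|,\|f''\|,\|f'''\|\le1$ everywhere. Define

$$\rho(X,Y)=\sup_{f\in\mathcal C}|Ef(X)-Ef(Y)|\le E\|X-Y\|,\qquad\rho_k=\rho(X_k,Z)<\infty .$$

Every smooth function of compact support has a positive multiple in $\mathcal C$, so it suffices to prove $\rho_k\to0$. The function $\sqrt{1+\|x\|^2}$ also has a positive multiple in $\mathcal C$. Hence, for a constant $C$,

$$1+E\|X_k\|\le C(1+\rho_k). \tag{2.6}$$

Take $k$ so large that $h=h_k<1/\|A\|$. Put $B=I-hA$, so that $\|B\|=1-\lambda h$, where $\lambda$ is the least eigenvalue of $A$. Let $W\sim N(0,Q_k)$, with $Q_k=s^2(I-hA/2)$, be independent of $(X_k,Z)$. Since

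$$s^2B(2A)^{-1}B+hQ_k=s^2(2A)^{-1},$$

the vector $BZ+\sqrt h\,W$ has the law of $Z$. We pass from $X_{k+1}$ to this vector in three steps.

*Drop the remainder.* By (2.5) and (2.6),

$$\rho(X_{k+1},\,BX_k+\sqrt h\,V_k)\le Ch\eta_k(1+\rho_k).$$

*Replace the noise.* For $f\in\mathcal C$, the error in the second-order Taylor expansion with increment $v$ is at most $\min(\|v\|^2,\|v\|^3)$. Expand at $BX_k$, which is $\mathcal F_k$-measurable and independent of $W$. The linear terms have mean zero, so

$$\begin{aligned}\rho(BX_k+\sqrt h\,V_k,\,BX_k+\sqrt h\,W)\le{}&\tfrac12ph\,E\|E_kV_kV_k^\top-Q_k\|\\&+h\,E\big[\|V_k\|^2\min(1,\sqrt h\,\|V_k\|)\big]+h^{3/2}E\|W\|^3 .\end{aligned}$$

The first two integrands are uniformly integrable and tend to zero in probability. The right side is therefore $o(h)$.

*Contract.* For fixed $w$ and $f\in\mathcal C$, the function $x\mapsto f(Bx+w)/\|B\|$ belongs to $\mathcal C$, because $\|B\|\le1$. Conditioning on $W$ gives

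$$\rho(BX_k+\sqrt h\,W,\,BZ+\sqrt h\,W)\le(1-\lambda h)\rho_k .$$

Adding the three bounds gives the inequality in (1.2). Thus $\rho_{k+1}\le(1-\frac12\lambda h_k)\rho_k+o(h_k)$ for large $k$, and Lemma 1 applies. □

### D. Asymptotic Normality of $\theta_k$

*Proposition 1:* Let the gains be as in Section II-A, and assume C1–C4, C6′, and B1–B4. Let $P$ be orthogonal with $P^\top H(\theta^*)P=a^{-1}\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$. Then

$$k^{\beta/2}(\theta_k-\theta^*)\xrightarrow{\ \text{dist}\ }N(\mu,PMP^\top), \tag{2.7}$$

where

$$M=\frac{a^2\sigma^2}{4c^2}\,\mathrm{diag}\big[(2\lambda_1-\beta_+)^{-1},\ldots,(2\lambda_p-\beta_+)^{-1}\big],\qquad\mu=\big(aH(\theta^*)-\tfrac12\beta_+I\big)^{-1}T .$$

Here $T=0$ if $\gamma>\alpha/6$, and if $\gamma=\alpha/6$,

$$T=-\tfrac16ac^2\lim_{k\to\infty}E\big\{d_k\,L^{(3)}(\theta^*)[d_k,d_k,d_k]\big\}. \tag{2.8}$$

*Proof:* Put $Y_k=k^{\beta/2}\theta_k$, $h_k=k^{-\alpha}$, and $q_k=(1+1/k)^{\beta/2}=1+\frac12\beta_+h_k+o(h_k)$. By (1.1) and (2.1),

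$$Y_{k+1}=q_k\Big[Y_k-ah_kk^{\beta/2}g(\theta_k)-ac^2h_kk^{\alpha/2-3\gamma}b_k(\theta_k)-\frac a{2c}\sqrt{h_k}\,e_k\Big].$$

By Lemma 2, $\theta_k\to0$ a.s. Hence, almost surely,

$$k^{\beta/2}g(\theta_k)=H(0)Y_k+o(\|Y_k\|),\qquad-ac^2k^{\alpha/2-3\gamma}b_k(\theta_k)\to T .$$

For $\gamma>\alpha/6$, the second relation holds because $b_k$ is bounded. For $\gamma=\alpha/6$, it follows from (2.2), since $L^{(3)}$ is bounded and continuous, $c_kd_k\to0$ in probability, and $\{\|d_k\|^4\}$ is uniformly integrable. Consequently,

$$Y_{k+1}=Y_k-h_k(AY_k-T)+\sqrt{h_k}\,V_k+h_k\,o(1+\|Y_k\|)\quad\text{a.s.},$$

where $V_k=-aq_ke_k/(2c)$. Since $A\mu=T$, the sequence $X_k=Y_k-\mu$ satisfies (2.4) with $r_k\to0$ a.s.

It remains to check the noise. By the continuity of $L$, $G_k\to0$ in probability, and by C6′ it is bounded in $L^{2+\delta}$. So $G_k\to0$ in $L^2$, and therefore $e_k-\xi_k\to0$ in $L^2$. Thus $e_k$, which is conditionally centered, inherits the covariance limit and uniform integrability in B3. Lemma 3 applies with $s=a\sigma/(2c)$, and $s^2(2A)^{-1}=PMP^\top$. □

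To write (2.8) in coordinates, suppose that $d_k$ has independent centered components, or that its law is unchanged when any one component changes sign. Then a fourth moment vanishes unless its indices pair off. If $Ed_{k\ell}^4\to\tau$ and $Ed_{ki}^2d_{k\ell}^2\to\nu$ for $i\ne\ell$, then

$$T_\ell=-\tfrac16ac^2\Big[\tau L^{(3)}_{\ell\ell\ell}(\theta^*)+3\nu\sum_{i\ne\ell}L^{(3)}_{ii\ell}(\theta^*)\Big]. \tag{2.9}$$

## III. Comparison with Earlier Statements and Proofs

### A. The Statement

Proposition 1 covers all the gain exponents allowed in [4], and it requires neither convexity nor bounded directions. Its formulas differ from the printed ones in three places.

1. $T$ carries a minus sign, as it does in the proof in [4].
2. The cross terms in (2.9) carry $\nu$, where [4] has $\tau$. The two agree for Bernoulli $(\pm1)$ directions, but normal directions have $\tau=3$ and $\nu=1$. The corrected expression (2.9) appears in [2].
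3. $P$ is defined so that $P^\top H(\theta^*)P$ is diagonal, as the covariance $PMP^\top$ requires.

Conditions B1–B4 correspond to the argument in [4] as follows. B1 makes precise its standing assumption of bounded equicontinuous derivatives. B2 is used in its formula for the bias. B4 says that the denominators in $M$ are positive. B3 supplies the conditional covariance limit [4, (2.4)] and the Lindeberg condition needed for Fabian's theorem.

Given C6′ and B2, condition B3 holds in the usual noise models. Write $\epsilon_k=\epsilon_k^{(+)}-\epsilon_k^{(-)}$. Suppose that $E(\epsilon_k\mid\mathcal F_k,d_k)=0$ and $v_k=E(\epsilon_k^2\mid\mathcal F_k,d_k)\to\sigma^2$ in probability. Suppose also that $v_k$ is either uniformly bounded or $\mathcal F_k$-measurable. In both cases,

$$E\big[\|d_k\|^2v_k;\,\|d_k\|>R\big]\le CE\big[\|d_k\|^2;\,\|d_k\|>R\big],$$

which is small for large $R$, uniformly in $k$. On $\{\|d_k\|\le R\}$, the uniform integrability of $\epsilon_k^2$ and $v_k$ applies. It follows that $\{\|\xi_k\|^2\}$ is uniformly integrable and that $E[\|d_k\|^2|v_k-\sigma^2|]\to0$. This gives B3.

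The limit $E\epsilon_k^2\to\sigma^2$ in [4] has to be read conditionally. To see this, take $p=1$, $L=\theta^2/2$, $\theta_1=0$, $a=\alpha=1$, $\gamma=1/6$, and Bernoulli directions. Let $\epsilon_k=JN_k$, where the $N_k$ are independent standard normals and $J\in\{1,2\}$ is set once by an independent coin toss. Then

$$\theta_{k+1}=-\frac J{2ck}\sum_{j\le k}j^{1/6}d_jN_j .$$

Conditions C1–C4 and C6′ hold, and $E\epsilon_k^2$ is constant. However, $k^{1/3}\theta_k$ tends to a mixture of two different centered normal laws, which is not normal.

### B. The Proof

Fabian's method, as written out in [14], uses four recursive estimates. They concern:

- the variance of a recursion driven by normal noise;
- the characteristic function of the linear recursion;
- the second moment of that recursion;
- its distance from the true iterates.

The characteristic-function estimate is itself a contraction argument and is the closest predecessor of Lemma 3. It is applied only after the nonlinear remainder has been removed.

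Lemma 3 uses one recursive estimate. The limit law is exactly invariant under the comparison step, which removes the first of the four. Inequality (2.6) removes the last two. No martingale central limit theorem, characteristic function, or product of matrices is needed, and the cases $\alpha=1$ and $\alpha<1$ are treated together. Unlike [8] and [10], the argument gives no rate for the normal approximation.

The saving does not depend on the noise covariance being a multiple of $I$. If $E_kV_kV_k^\top\to Q$ in probability, take $W\sim N(0,Q)$ and $Z\sim N(0,\Sigma)$, where $A\Sigma+\Sigma A=Q$. Then $BZ+\sqrt h\,W$ has the law of $Z+hAZ'$, with $Z'$ an independent copy of $Z$. By Taylor's formula this adds only $O(h^2)$ to (1.2).

### C. Unbounded Third Derivatives

The bound on $L^{(3)}$ is used only to control (2.2) along bounded paths. The proof is therefore unchanged for any $C^3$ loss such that, for each $R$, the variables

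$$\|d_k\|^4\sup_{\|x\|\le R+c\|d_k\|}\|L^{(3)}(x)\|$$

are uniformly integrable. This covers every $C^3$ loss when the directions are uniformly bounded. It also covers normal directions with the exponential penalty used in the numerical study of [4].

## IV. Conclusion

Under the conditions of Section II-A, the asymptotic normality of RDSA follows from almost sure convergence, a Taylor expansion, and one contraction inequality. The distance in that inequality bounds the first moment as well as determining the limit law. The rate $k^{-\beta/2}$, the bias, and the normal limit are therefore obtained in a single step.
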